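\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{Definition}{Definition}
\newtheorem*{Remark}{Remark}
\newtheorem*{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\FFblc}{\mathcal{F}_{\rm blc}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact Constants for Honest Inference\\
on Bi-Log-Concave Distribution Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shape constraints permit confidence intervals for moments which are valid at every sample size. D\"umbgen, Kolesnyk and Wilke (2017) obtained such intervals for bi-log-concave distribution functions $F$ and bounded the order of their length. We determine the asymptotically shortest intervals, constants included, when the error probability tends to zero at an arbitrary subexponential speed. A single confidence set attains them at every bi-log-concave $F$. It does so for all moments, for all values $F(x)$, and for the moment generating function at all but at most two points of its domain. In the regular case the constants are norms of projections onto the tangent cone of the model, which we characterise. Where the empirical moment generating function has infinite variance, the constant is given in closed form. For a fixed error probability we also obtain honest bounds which agree with Wald's bounds to first order.
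\end{abstract}

\paragraph{AMS subject classifications.}
62G15, 62G20, 62G30.

\paragraph{Key words.}
efficiency, honest confidence region, moderate deviations, moment generating function, shape constraint, tangent cone.

\section{Introduction}

A confidence region is called honest for a family of distributions if it has at least the nominal coverage probability under each member of the family and for each sample size. For the mean of a completely unknown distribution there are no useful honest intervals (Bahadur and Savage, 1956). The usual remedy is a known bound on the support or on some moment. A shape constraint is an attractive substitute, because the user need not supply any constants. We work with the following constraint of D\"umbgen, Kolesnyk and Wilke (2017), a paper cited as DKW from now on.

\begin{Definition}[Bi-log-concavity]
The class $\FFblc$ consists of all distribution functions $F$ on $\R$, except those of point masses, for which $\log F$ and $\log(1-F)$ are concave.
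\end{Definition}

This class contains all distributions with a log-concave density and some multimodal ones. The moment generating function of $F \in \FFblc$ is finite precisely on an open interval $(-T_1,T_2)$ containing $0$. Given a sample of size $n$, DKW narrow a nonparametric confidence band by means of the constraint and deduce bounds for integrals $\int \phi \, dF$. By their Theorem~5, the best of their bands determines moments up to $O_p(n^{-1/2})$. It determines $\int e^{tx} F(dx)$, $0<t<T_2$, up to $O_p(n^{-\beta})$ whenever $\beta \le 1/2$ and $\beta < 1-t/T_2$. Laha et al.\ (2021) proved analogous rates for bi-$s^*$-concave distributions, and Saumard (2019) studied probabilistic properties of $\FFblc$. These papers leave open how long an honest interval has to be.

Exact constants are known in other models. Romano and Wolf (2000) constructed honest and efficient intervals for a bounded mean; for unbounded variables see Ramdas and Martinez-Taboada (2026). Van Parys and Zwart (2026) found sharp worst-case constants over moment classes. Optimality for a vanishing error probability is studied by Ganguly and Sutter (2023), Deep et al.\ (2025) and Ming et al.\ (2026). Our criterion is the moderate deviation optimality which the last authors establish for a bounded mean: no honest competitor can move either endpoint inward by a fixed fraction. Two further difficulties arise in $\FFblc$. The constraint may be active at the true $F$, and then the best constant can be smaller than the standard deviation. Moreover, the integrand may have infinite variance, and then the extreme observations govern the interval.

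We construct one honest confidence set which is optimal in this sense at every $F \in \FFblc$ and handles both difficulties. Section~\ref{sec:cone} describes the directions in which a bi-log-concave distribution can be perturbed. The confidence set is defined in Section~\ref{sec:sets}. Section~\ref{sec:opt} contains lower bounds for arbitrary honest intervals and the main result, Theorem~\ref{thm:main}, which shows that they are attained. There we also treat a fixed error probability and say what remains open. The proofs are collected in Section~\ref{sec:proofs}.

\section{Perturbations of bi-log-concave distribution functions}
\label{sec:cone}

For a distribution function $F$ we write $S := 1-F$ and $J = J(F) := \{0<F<1\}$. We use the following facts from DKW (Theorem~1 and the subsequent remark). If $J \ne \emptyset$, then $F \in \FFblc$ if and only if $F$ is continuous and has a derivative $f$ on $J$ such that $f/F$ is non-increasing and $f/S$ is non-decreasing. In that case $f$ is positive and locally Lipschitz on $J$,
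\begin{equation}
\label{eq:fprime}
	-f/S \ \le \ f'/f \ \le \ f/F \quad\text{almost everywhere on } J ,
\end{equation}
and $T_1 = \sup_J f/F$, $T_2 = \sup_J f/S$.

Thus for $F \in \FFblc$ the functions
\[
	A := \log(F/f) \quad\text{and}\quad B := \log(f/S)
\]
are non-decreasing on $J$. An \textsl{$A$-piece} is a maximal open interval on which $A$ is constant, that is, on which $\log F$ is affine. Likewise, a \textsl{$B$-piece} is a maximal open interval on which $B$ is constant and $\log S$ is affine. Since $A+B$ is strictly increasing, all pieces are pairwise disjoint.

Let $\|\cdot\|$ be the norm of $L^2(F)$, and let $L^2_0(F)$ be the subspace of functions with mean zero. With $h \in L^2_0(F)$ we always associate $H(x) := \int_{-\infty}^x h \, dF$. Consider the closed convex cone
\[
	\KK(F) := \Bigl\{ h \in L^2_0(F) :
	\begin{array}{l}
		H/F \text{ is concave on every $A$-piece,} \\
		H/S \text{ is convex on every $B$-piece}
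	\end{array} \Bigr\} .
\]
We call $h \in L^2_0(F)$ a \textsl{regular score} if for all small $\eps>0$ there is a $G_\eps \in \FFblc$ with $J(G_\eps) = J$ and density $g_\eps$ such that, for some constant $C$,
\begin{equation}
\label{eq:regular}
	\eps^{-1} \log(g_\eps/f) \to h \ \text{ a.e.\ on $J$ as } \eps \downarrow 0 ,
	\qquad
	|\log(g_\eps/f)(x)| \le C\eps(1+|x|) \ \text{ on } J .
\end{equation}
The next theorem identifies $\KK(F)$ as the tangent cone of $\FFblc$ at $F$, both in a very weak and in a very strong sense. The weak sense will give upper bounds for the length of our intervals, and the strong sense will give matching lower bounds.

\begin{Theorem}
\label{thm:cone}
For $F \in \FFblc$ and $h \in L^2_0(F)$ the following are equivalent:

\noindent
(i) \ $h \in \KK(F)$;

\noindent
(ii) \ there are $G_n \in \FFblc$ and positive $\eps_n \to 0$ with $(G_n-F)/\eps_n \to H$ pointwise on $J$;

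\noindent
(iii) \ $h$ is a limit in $L^2(F)$ of regular scores.
\end{Theorem}

For $\phi \in L^2(F)$ let $\sigma$ be the standard deviation of $\phi(X)$, $X \sim F$, and put
\[
	\sigma_\pm \ := \ \sup \Bigl\{ \pm \int \phi h \, dF : h \in \KK(F), \ \|h\| \le 1 \Bigr\} .
\]
These are the norms of the projections of $\pm\phi$ onto $\KK(F)$, and $0 \le \sigma_\pm \le \sigma$.

\begin{Example}[No pieces]
If both hazard functions $f/F$ and $f/S$ are strictly monotone, as for normal, logistic and uniform distributions, then $\KK(F) = L^2_0(F)$ and $\sigma_+ = \sigma_- = \sigma$.
\end{Example}

\begin{Example}[Exponential distribution]
If $S(x) = e^{-x}$ on $J = (0,\infty)$, then $J$ is a $B$-piece. Partial integration shows that $h \mapsto q := -(H/S)'$ is an isometry from $L^2_0(F)$ onto $L^2(F)$. It maps $\KK(F)$ onto the non-increasing functions. Let $\phi(x) = x^k$, $k \in \mathbb{N}$, or $\phi(x) = e^{tx}$, $0<t<1/2$. Then $\int \phi h \, dF = \int q \xi \, dF$ with the positive, non-decreasing function $\xi(y) := \Ex \phi'(y+X)$. Hence $\sigma_- = \|\xi\| = \sigma$, whereas Chebyshev's association inequality gives $\sigma_+ = \int \xi \, dF$. Explicitly,
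\[
\begin{array}{lll}
	\phi(x) = x^k : & \sigma_+ = k \cdot k! , & \sigma_- = \sqrt{(2k)! - (k!)^2} , \\[0.5ex]
	\phi(x) = e^{tx} : & \sigma_+ = t/(1-t)^2 , & \sigma_- = t \big/ \bigl( (1-t)\sqrt{1-2t} \bigr) .
\end{array}
\]
For the fourth moment, $\sigma_+ = 96$ and $\sigma \approx 199$. The ratio $\sigma_+/\sigma$ tends to zero as $k \to \infty$ or $t \uparrow 1/2$.
\end{Example}

\section{Confidence sets}
\label{sec:sets}

Let $X_1,\ldots,X_n$ be independent with distribution function $F \in \FFblc$. We denote their empirical distribution function by $\hat F_n$ and their order statistics by $X_{(i)}$, with $X_{(0)} := -\infty$ and $X_{(n+1)} := \infty$. For $0<\alpha\le 1/2$ put
\[
	\ell := \log(2/\alpha), \qquad \delta := \ell/n ,
\]
and let $d \ge 1$ be the largest power of two with $d \le \ell^{1/4}$. Assuming $\delta \le 1/2$, we impose two conditions on a candidate $G \in \FFblc$.

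\paragraph{A band condition.}
For $s \in [0,1]$ let $u(s) := \max\{\min(s,1-s),\delta\}$ and
\[
	\Delta(s) := 1 + \min\Bigl\{ \log\frac{1}{u(s)}, \log\frac{u(s)}{\delta} \Bigr\} ,
	\qquad
	\omega(s) := 8 \sqrt{\delta\, u(s) \Delta(s)} .
\]
With $W_G := \hat F_n - G$ we require that
\begin{equation}
\label{eq:band}
	|W_G(x) - W_G(z)| \ \le \ \omega\bigl( |G(x)-G(z)| \bigr)
\end{equation}
for all $x \in \R$ and $z \in \{-\infty\} \cup \{G^{-1}(j/d) : 1 \le j < d\}$. The choice $z=-\infty$ gives $|\hat F_n - G| \le \omega(G)$. The factor $\Delta$ is a multiscale correction in the spirit of D\"umbgen and Wellner (2023). Ours stays bounded both in the centre and at tail probabilities of order $\delta$.

\paragraph{A divergence condition.}
Let $i_1 < \cdots < i_{k-1}$ be the different numbers in $\{1,\ldots,n\}$ among
\[
	\lceil nj/d \rceil \ \ (1 \le j < d), \qquad
	\lceil \ell j/d \rceil \ \text{ and } \ n+1-\lceil \ell j/d \rceil \ \ (1 \le j \le d^2) ,
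\]
and let $i_0 := 0$, $i_k := n+1$ and $m_j := i_j - i_{j-1}$. Note that $k \le 3\sqrt{\ell}$. With $\psi(y) := y-1-\log y \in [0,\infty]$ define
\[
	D(G) \ := \ \sum_{j=1}^k m_j \,
	\psi\Bigl( \frac{n+1}{m_j} \bigl( G(X_{(i_j)}) - G(X_{(i_{j-1})}) \bigr) \Bigr) .
\]
This is a version with random cells of the multinomial likelihood ratio statistic (Hoeffding, 1965). The distribution of $D(F)$ does not depend on $F$. Denoting its $(1-\alpha/2)$-quantile by $\kappa_{n,\alpha}$, we require that
\begin{equation}
\label{eq:div}
	D(G) \ \le \ \kappa_{n,\alpha} .
\end{equation}

\paragraph{The confidence set.}
Let $\CC_n = \CC_{n,\alpha}$ be the set of all $G \in \FFblc$ satisfying \eqref{eq:band} and \eqref{eq:div}. If $\delta>1/2$, put $\CC_n := \FFblc$. The limiting constants will come from \eqref{eq:div}. Condition \eqref{eq:band} provides compactness, so the number $8$ does not affect them.

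\begin{Lemma}
\label{lem:cover}
For all $n$ and $F \in \FFblc$ we have $\PP_F(F \in \CC_{n,\alpha}) \ge 1-\alpha$. Moreover,
\begin{equation}
\label{eq:Dtail}
	\PP_F(D(F) > c) \ \le \ e^{-sc} \bigl( 2/(1-s) \bigr)^k
	\quad\text{for } c>0, \ 0<s<1 ,
\end{equation}
and $\kappa_{n,\alpha} \le (\ell + k\log(2\ell))/(1-1/\ell)$.
\end{Lemma}

The next lemma is deterministic. Its part (ii) uses the extrapolation argument of DKW. From now on, $x_n := F^{-1}(1-\delta)$ and $x^\pm := \max(\pm x,0)$.

\begin{Lemma}
\label{lem:env}
Fix $F \in \FFblc$ and $C_0 \ge 1$, and let $\delta \to 0$ as $n \to \infty$. Suppose that $|\hat F_n - F| \le C_0\,\omega(F)$ and $G \in \CC_n \cup \{F\}$. The following statements hold for $n \ge n_0$, where $n_0$, $C$ and $x_*$ depend neither on the data nor on $G$.

\noindent
\textbf{(i)} \ $|G-F| \le C\,\omega(F) \le 8C\sqrt{\delta}$.

\noindent
\textbf{(ii)} \ For each fixed $b \in (0,T_2)$ there is an $x_* \in J$ such that
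\[
	1-G(x) \ \le \ (1-G(x')) e^{-b(x-x')} \quad\text{for } x \ge x' \ge x_* ,
\]
and $1-G(x) \le C\delta e^{-b(x-x_n)}$ for $x \ge x_n$. The left tail behaves symmetrically.

\noindent
\textbf{(iii)} \ For fixed $b_1,b_2 \ge 0$ and $\beta \in (0,1/2]$ with $\beta < 1-\max(b_1/T_1,b_2/T_2)$,
\[
	|G(x)-F(x)| \ \le \ C \delta^\beta \exp(-b_1x^- - b_2x^+) \quad\text{for all } x \in \R .
\]
\end{Lemma}

\section{Optimality properties}
\label{sec:opt}

Fix $F \in \FFblc$ and an integrand $\phi$, and write $\theta(G) := \int \phi \, dG$. In statements about $\theta$, honesty included, $G$ ranges over the members of $\FFblc$ with $\int|\phi|\,dG<\infty$. The bounds
\[
	\underline\theta_n := \inf_{G \in \CC_n} \theta(G)
	\quad\text{and}\quad
	\overline\theta_n := \sup_{G \in \CC_n} \theta(G)
\]
are honest simultaneously for all $\phi$. Convergence in probability refers to outer probability where necessary. Unless stated otherwise, $\alpha = \alpha_n$ is any sequence with
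\begin{equation}
\label{eq:regime}
	\alpha_n \to 0 \quad\text{and}\quad \log(1/\alpha_n)/n \to 0 ,
\end{equation}
so that $\ell \to \infty$ and $\delta \to 0$. The convergence of $\alpha_n$ may be arbitrarily slow. We distinguish two situations.

\paragraph{Condition (R).}
The function $\phi$ is right-continuous and has locally bounded variation, and $\int \exp(-b_1x^- - b_2x^+) \, |d\phi(x)| < \infty$ for some $b_1 \in [0,T_1/2)$ and $b_2 \in [0,T_2/2)$.

\medskip

This covers polynomials, indicators of half-lines $[x,\infty)$ and $e^{tx}$ with $-T_1/2<t<T_2/2$. Indeed it covers every integrand for which DKW obtain the rate $n^{-1/2}$. The appropriate scale is
\[
	\eps_n := \sqrt{2\delta} = \sqrt{2\log(2/\alpha_n)/n} .
\]

\paragraph{Condition (H).}
$T_2<\infty$, and $\phi(x) = e^{tx}$ with $T_2/2<t<T_2$.

\medskip

Here $\phi(X)$ has infinite variance. The range $-T_1<t<-T_1/2$ reduces to this case by reflection. With $a := T_2/t \in (1,2)$ we define
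\[
	\rho_n := \delta e^{tx_n} = \delta^{1-t/T_2+o(1)}
	\quad\text{and}\quad
	c(a) := \frac{a}{a-1} \Bigl( \frac{(a-1)\pi}{\sin((a-1)\pi)} \Bigr)^{1/a} .
\]

We begin with the lower bounds. They hold at the given $F$ itself, even for intervals which were designed with this $F$ and this $\phi$ in mind.

\begin{Theorem}
\label{thm:lower}
Assume \eqref{eq:regime}. Let $I_n$ be any $(1-\alpha_n)$-confidence intervals for $\theta$ which are honest for $\FFblc$, and let $0<\eta<1$. With $\PP_F$-probability tending to one,
\[
	I_n \ \supset \ \begin{cases}
		\bigl[ \theta(F) - (1-\eta)\sigma_-\eps_n, \ \theta(F) + (1-\eta)\sigma_+\eps_n \bigr]
			& \text{under Condition (R)}, \\[0.5ex]
		\bigl[ \theta(F) - (1-\eta)c(a)\rho_n, \ \theta(F) \bigr]
			& \text{under Condition (H)}.
	\end{cases}
\]
\end{Theorem}

The set $\CC_n$ depends on neither $F$ nor $\phi$, and yet it attains all of these bounds.

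\begin{Theorem}
\label{thm:main}
Assume \eqref{eq:regime}, and let $F \in \FFblc$ be arbitrary.

\noindent
\textbf{(i)} \ Under Condition (R),
\[
	\frac{\underline\theta_n - \theta(F)}{\eps_n} \ \to_p \ -\sigma_-
	\quad\text{and}\quad
	\frac{\overline\theta_n - \theta(F)}{\eps_n} \ \to_p \ \sigma_+ ,
\]
and $\sigma_- + \sigma_+ > 0$ unless $\phi$ is constant on $J$.

\noindent
\textbf{(ii)} \ Under Condition (H),
\[
	\frac{\underline\theta_n - \theta(F)}{\rho_n} \ \to_p \ -c(a)
	\quad\text{and}\quad
	\frac{\overline\theta_n - \theta(F)}{\rho_n} \ \to_p \ 0 .
\]
\end{Theorem}

For indicators, part (i) says that the pointwise envelope of $\CC_n$ is a confidence band with asymptotically minimal width at each $x \in J$. For the exponential distribution it yields an upper bound for the fourth moment whose excess is less than half of the value $\sigma\eps_n$ suggested by the normal approximation.

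\begin{Remark}
DKW let $G$ range over all distribution functions within a band $(L_n,U_n)$. No choice of the band makes this method optimal. For instance, let $F(x) = 1/(1+e^{-x})$. Theorem~\ref{thm:lower} shows that any honest band satisfies $U_n(x)-L_n(x) \ge \bigl( 2\sqrt{F(x)S(x)} - o_p(1) \bigr)\eps_n$ for each $x$. By Fubini's theorem and dominated convergence, the resulting interval for the mean has length $\int (U_n-L_n)(x)\,dx \ge (2\pi - o_p(1))\eps_n$. Since $\sigma = \pi/\sqrt3$, our interval is asymptotically shorter by a factor of at least $\sqrt3$.
\end{Remark}

\paragraph{Fixed error probability.}
As $(\alpha_n)$ is arbitrary, a diagonal argument shows that the limits in Theorem~\ref{thm:main} also hold when first $n \to \infty$ and then $\alpha \to 0$. Furthermore, no rate is lost when $\alpha$ stays fixed. Replacing $\alpha$ with $\alpha'<\alpha$ multiplies $\omega$ by at most $C_0 := \log(2/\alpha')/\ell$, so for large $n$ the hypothesis of Lemma~\ref{lem:env} holds with probability at least $1-\alpha'$. Its part (iii) then yields for $\CC_{n,\alpha}$ all rates in Theorem~5 of DKW. Under Condition (H), the inequalities \eqref{eq:dom} below give the rate $O_p(\rho_n)$.

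For a single integrand one can also obtain an exact constant at fixed $\alpha$. Let $\bar\phi_n := \int \phi \, d\hat F_n$, and for $n \ge 2$ let $q_n(G)$ be the $(1-\alpha+\alpha/n)$-quantile of $\bar\phi_n - \theta(G)$ under $G$. Following Berger and Boos (1994), we maximise over a preliminary confidence set:
\[
	\hat\theta_n \ := \ \bar\phi_n - \sup\{ q_n(G) : G \in \CC_{n,\alpha/n} \} ,
	\qquad \sup\emptyset := 0 .
\]
Let $\Phi$ be the standard normal distribution function and $z_\alpha := \Phi^{-1}(1-\alpha)$.

\begin{Theorem}
\label{thm:fixed}
For fixed $\alpha \in (0,1/2]$, the statistic $\hat\theta_n$ is an honest lower $(1-\alpha)$-confidence bound for $\theta$. Under Condition (R),
\[
	\hat\theta_n \ = \ \bar\phi_n - z_\alpha \sigma n^{-1/2} + o_p(n^{-1/2}) .
\]
If in addition $\sigma_->0$, then all honest lower $(1-\alpha)$-confidence bounds $\tilde\theta_n$ satisfy
\[
	\limsup_{n\to\infty} \PP_F\bigl( \tilde\theta_n > \theta(F) - c n^{-1/2} \bigr)
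	\ \le \ \Phi(c/\sigma_- - z_\alpha) \quad\text{for } c>0 .
\]
\end{Theorem}

The last inequality is a bound for tangent cones of the type studied by Rieder (2014), and Theorem~\ref{thm:cone} makes it explicit in $\FFblc$. It is attained by $\hat\theta_n$ whenever $\sigma_- = \sigma$, in particular at every $F$ without pieces. Upper bounds are obtained from $-\phi$.

Some questions remain. We do not find the exact constants at the two points $t = -T_1/2$ and $t = T_2/2$, or the exact order of the negligible upper excess under Condition (H). At fixed $\alpha$ we claim optimal constants only under Condition (R) with $\sigma_- = \sigma$. The numerical computation of the bounds is not addressed.

\section{Proofs}
\label{sec:proofs}

The letter $C$ denotes constants whose value may change. We start with two auxiliary results.

\begin{Lemma}
\label{lem:score}
Let $h$ be a regular score and $L_\eps := \log(g_\eps/f)$. As $\eps \downarrow 0$, both $L_\eps/\eps$ and $(g_\eps/f-1)/\eps$ converge to $h$ in $L^2(F)$, and $-\int L_\eps \, dF = \eps^2(\|h\|^2/2+o(1))$. In particular, $\theta(G_\eps) = \theta(F) + \eps\int\phi h\,dF + o(\eps)$ for $\phi \in L^2(F)$.
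\end{Lemma}

\begin{proof}
Since $\int e^{L_\eps} dF = 1$, we have $-\int L_\eps\,dF = \int (e^{L_\eps}-1-L_\eps)\,dF$. All claims now follow from \eqref{eq:regular} by dominated convergence, because $(1+|x|)^2 e^{2C\eps(1+|x|)}$ is $F$-integrable for small $\eps$.
\end{proof}

The second lemma solves the variational problem behind $c(a)$. The duality in its proof is familiar from empirical likelihood (Owen, 1988) and from Honda and Takemura (2010).

\begin{Lemma}
\label{lem:var}
Let $a \in (1,2)$, $p := 1/a$ and $\zeta := a/((a-1)c(a))$. For measurable $M$ with $0 \le M(s) \le s$ put $Q(M) := p\int_0^\infty s^{-p-1}(s-M(s))\,ds$.

\noindent
(i) \ If such an $M$ is non-decreasing and locally Lipschitz on $(0,\infty)$, if $s-M(s) = o(s^p)$ as $s\to\infty$, and if $\int_0^\infty \psi(M'(s))\,ds \le 1$, then $Q(M) \le c(a)$.

\noindent
(ii) \ For $M_*(s) := \int_0^s (1+\zeta r^{-p})^{-1} dr$ we have $\int_0^\infty \psi(M_*'(s))\,ds = 1$ and $Q(M_*) = c(a)$.
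\end{Lemma}

\begin{proof}
Let $I := \int_0^\infty y^{1-a}(1+y)^{-1}dy = \pi/\sin((a-1)\pi)$, so that $\zeta^a I = 1/(a-1)$. Substituting $y = \zeta s^{-p}$, and integrating by parts in the second case, we find
\[
	\int_0^\infty \frac{y^2}{1+y}\,ds = a\zeta^a I = \frac{a}{a-1} ,
	\qquad
	\int_0^\infty (y-\log(1+y))\,ds = \zeta^a I = \frac{1}{a-1} .
\]
For $m \ge 0$ we have $y(1-m) \le \psi(m) + y - \log(1+y)$, with equality at $m = 1/(1+y)$. In (i), partial integration has vanishing boundary terms and gives
\[
	\zeta Q(M) = \lim_{R\to\infty} \int_{1/R}^R y\,(1-M'(s))\,ds \le 1 + \frac{1}{a-1} = \zeta c(a) .
\]
In (ii), $M_*' = 1/(1+y)$, and Tonelli's theorem gives $\zeta Q(M_*) = \int y^2/(1+y)\,ds = \zeta c(a)$. The equality case yields $\int \psi(M_*')\,ds = a/(a-1) - 1/(a-1) = 1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:cone}]
\textbf{(iii) $\Rightarrow$ (ii).} For a regular score, $(G_\eps-F)/\eps \to H$ uniformly by Lemma~\ref{lem:score}. Convergence of $h$ in $L^2(F)$ entails uniform convergence of $H$, so a diagonal argument gives (ii).

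\medskip\noindent
\textbf{(ii) $\Rightarrow$ (i).} On an $A$-piece, the functions $(\log G_n - \log F)/\eps_n$ are concave and converge to $H/F$. On a $B$-piece, the functions $(\log(1-G_n) - \log S)/\eps_n$ are concave and converge to $-H/S$.

\medskip\noindent
\textbf{(i) $\Rightarrow$ (iii).} We shall take $G_\eps$ to be the distribution function of $X+\eps v(X)$ for a suitable $v$. Let $r := f/\min(F,S)$. For locally absolutely continuous $v : J \to \R$ put
\[
	\|v\|_* := \|v'\| + \|vr\| , \qquad h_v := -(vf)'/f = -v' - vf'/f .
\]
By \eqref{eq:fprime}, $\|h_v\| \le \|v\|_*$. Call $v$ \textsl{admissible} if $\|v\|_*<\infty$ and $v$ is convex on all $A$-pieces and concave on all $B$-pieces.

The map $v \mapsto h_v$ sends the admissible functions onto $\KK(F)$. Indeed, if $\|v\|_*<\infty$, then $vf$ has an integrable derivative and thus limits at both ends of $J$. These limits vanish because $\|vr\|<\infty$. So $h_v \in L^2_0(F)$ and $H = -vf$. Conversely, for $h \in L^2_0(F)$ let $v := -H/f$. Hardy's inequality, applied in the variable $F(x)$ on either side of the median, gives $\|vr\| \le 2\|h\|$, and then $\|v'\| \le \|h\|+\|vr\| < \infty$. The convexity conditions correspond to each other because $f$ is a multiple of $F$ on $A$-pieces and of $S$ on $B$-pieces.

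It thus suffices to approximate an admissible $v$ in $\|\cdot\|_*$ by functions $\tilde v$ for which $h_{\tilde v}$ is regular. Let $N$ be the set of points of $J$ which lie in no piece. It is closed in $J$ and contains all endpoints of pieces which belong to $J$. Any subinterval of $J \setminus N$ lies within one piece.

\smallskip\noindent
\textsl{Step 1: the tails.} Let $m := \sup J$. We modify $v$ on $[x_0,m)$, where $x_0 \uparrow m$ lies above the median. The contribution of $[x_0,m)$ to $\|v\|_*$ tends to zero, so we only have to bound that of the new function $\tilde v$. There are three cases.

(a) $\sup N = m$. Take $x_0 \in N$, define $x'$ by $S(x') = S(x_0)/2$, and let $x_1 := \min(N \cap [x',m))$. Let $\tilde v$ pass linearly from $v(x_0)$ at $x_0$ to $0$ at $x_1$, and let it vanish afterwards. The convexity conditions persist because $x_0,x_1 \in N$. Monotonicity of $f/F$ gives $f \le 2f(x_0)$ on $[x_0,m)$. With $r_0 := r(x_0)$ it follows that $r \le 4r_0$ on $[x_0,x']$ and $x'-x_0 \ge 1/(4r_0)$. Hence $|\tilde v'| \le 4r_0|v(x_0)|$. The interval $(x',x_1)$ is empty or lies within one piece. In a $B$-piece, $r = r(x') \le 4r_0$. In an $A$-piece, $f$ increases, so $r(x) \le 1/(x_1-x)$ and $|\tilde v r| \le |\tilde v'|$. Thus $|\tilde v r| \le 4r_0|v(x_0)|$ on all of $[x_0,m)$. The contribution of $[x_0,m)$ to $\|\tilde v\|_*$ is therefore at most
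\[
	8 r_0 |v(x_0)| S(x_0)^{1/2}
	\ = \ \frac{8|H(x_0)|}{S(x_0)^{1/2}}
	\ \le \ 8 \Bigl( \int_{x_0}^m h_v^2 \, dF \Bigr)^{1/2} \ \to \ 0 .
\]

(b) A $B$-piece extends to $m$. Then $m=\infty$, $S$ decays exponentially, and $r$ is eventually constant. Let $\tilde v$ on $[x_0,\infty)$ be the tangent of $v$ at a point $x_0$ of differentiability within this piece. Concavity is preserved, and the squared contribution is at most $C(v(x_0)^2+v'(x_0)^2)S(x_0)$. This expression is Lebesgue integrable in $x_0$ near $\infty$, so it tends to zero along a suitable sequence.

(c) An $A$-piece extends to $m$. Then $m<\infty$, and $v(m-) = 0$ because $f$ increases near $m$. For $x_0$ in this piece let $\tilde v$ be the chord from $(x_0,v(x_0))$ to $(m,0)$. Convexity is preserved, and the estimate in (a) applies with $x_1 := m$.

The left tail is treated by reflection. We may now assume that near each end of $J$ one of the following holds: (a) $v=0$; (b) the end is infinite, and $v$ and $\log f$ are affine; (c) the end is finite, $v$ and $\log f$ are affine, and $v$ tends to $0$.

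\smallskip\noindent
\textsl{Step 2: linear interpolation.} Now $v$ is affine on either side of a compact interval $K \subset J$. Take a finite grid in $K$ containing the endpoints of $K$. Whenever a grid point lies in a piece, add to the grid those endpoints of the piece which belong to $K$. Replace $v$ on $K$ by its linear interpolant. On a piece without grid points the result is affine. On any other piece, parts of the graph are replaced with chords over subintervals of the closure of that piece. So the result is admissible. As $f$ and $r$ are bounded on $K$ and $v' \in L^2(K,dx)$, it converges to $v$ in $\|\cdot\|_*$ when the mesh tends to zero.

\smallskip\noindent
\textsl{Step 3: rounding the kinks.} Now $v$ is continuous and piecewise affine with finitely many kinks $z_j$, possibly none. Let $\eta>0$ be small. If the slope increases at $z_j$, then $z_j$ lies in no $B$-piece, so $B$ is not constant on $[z_j-\eta,z_j+\eta]$. Let $\mu_j$ be the restriction of the measure $dB$ to this window, normalised to mass one. If the slope decreases, use $dA$ instead. Let $z_j'$ be the mean of $\mu_j$.

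We first move the kinks. Replace $v$ by the continuous piecewise affine function with nodes $z_j'$ and values $v(z_j)$ which has the same form (a), (b) or (c) at each end, with unchanged slope in case (b). It equals an affine function plus $\sum_j c_j (x-z_j')^+$. As $\eta \to 0$, the $c_j$ converge to the original changes of slope, so they eventually have the same signs. Next replace $(x-z_j')^+$ with $\int (x-z)^+ \mu_j(dz)$, which changes nothing outside the $j$-th window.

As $\eta\to0$, the result converges to $v$ in $\|\cdot\|_*$, because its derivative converges boundedly almost everywhere and its coefficients on the two outer intervals converge. Calling it $v$ again, we have a bounded, Lipschitz derivative $v'$ with
\begin{equation}
\label{eq:vpp}
	-CA' \ \le \ v'' \ \le \ CB' \quad\text{almost everywhere} .
\end{equation}

\smallskip\noindent
\textsl{Step 4: the perturbation.} For small $\eps$, the map $\tau(x) := x+\eps v(x)$ has $\tau' \ge 1/2$ and maps $J$ onto $J$. For $G_\eps := F \circ \tau^{-1}$ we get
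\[
	\frac{g_\eps}{G_\eps} \circ \tau = \exp(-A-\log\tau') ,
	\qquad
	\frac{g_\eps}{1-G_\eps} \circ \tau = \exp(B-\log\tau') .
\]
By \eqref{eq:vpp}, the first function is non-increasing and the second is non-decreasing once $2C\eps \le 1$. Hence $G_\eps \in \FFblc$. With $\xi := \tau^{-1}(x) = x-\eps v(\xi)$,
\[
	\log(g_\eps/f)(x) \ = \ \log f(\xi) - \log f(x) - \log(1+\eps v'(\xi)) .
\]
Divided by $\eps$, this tends to $h_v(x)$ wherever $f$ is differentiable. Near an end of type (a) we have $\xi = x$. On the rest of $J$ the function $\log f$ is Lipschitz, and $|\xi-x| \le C\eps(1+|x|)$. This proves \eqref{eq:regular}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:cover}]
We may assume $\delta \le 1/2$. Let $\hat U$ be the empirical distribution function of the uniform variables $F(X_i)$. The process $\hat U(s)/s$ is a reverse martingale. Doob's inequality and Bernstein's bound for the binomial moment generating function yield, as in Wellner (1978),
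\[
	\PP\Bigl( \sup_{s_0 \le s \le 1} |\hat U(s)/s-1| > \sqrt{2y} + y/3 \Bigr) \ \le \ 2e^{-ns_0y}
	\quad\text{for } s_0 \in (0,1), \ y>0 .
\]
Let $s_j := e^j\delta$ for $0 \le j \le j_*$, where $j_*$ is the last index with $s_{j_*} \le 1/2$. Let $\nu_j := \min(j,j_*-j)$. We apply the inequality at $s_j$ with $y_j := (4+\nu_j)e^{-j} \le 4$, so that $\sqrt{2y_j}+y_j/3 \le 2.1\sqrt{y_j}$. For $s \in [s_j,es_j)$ with $s \le 1/2$ we have $\nu_j \le \Delta(s)$ and $se^{-j} \le e\delta$. Outside the exceptional events it follows that
\[
	|\hat U(s)-s| \ \le \ 2.1\,s\sqrt{y_j} \ \le \ 2.1\sqrt{5e\,\delta s\Delta(s)} \ \le \ \omega(s) .
\]
For $s<\delta$ we get $|\hat U(s)-s| \le \max(\delta,\hat U(\delta)) \le 5.2\,\delta \le \omega(s)$. The range $s \ge 1/2$ is symmetric. Since $e^{-\ell} \le 1/4$, the probability that $|\hat U(s)-s| > \omega(s)$ for some $s$ is at most
\[
	4\sum_{j} e^{-\ell(4+\nu_j)} \ \le \ 8e^{-4\ell}/(1-e^{-\ell}) \ \le \ 11e^{-4\ell} .
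\]
Apply this to each of the $d$ uniform samples $(F(X_i)-j/d) \bmod 1$, $0 \le j<d$, and note that $\omega(1-s) = \omega(s)$ and $d \le e^\ell$. Thus $F$ violates \eqref{eq:band} with probability at most $11e^{-3\ell} \le e^{-\ell} = \alpha/2$.

The vector of the $k$ cell probabilities in $D(F)$ is distributed as $(\Gamma_j/\Gamma)_j$, where the $\Gamma_j$ are independent standard gamma variables with shapes $m_j$, and $\Gamma := \sum_j\Gamma_j$. In this representation,
\[
	D(F) \ = \ \sum_j Y_j - (n+1)\psi\bigl(\Gamma/(n+1)\bigr) \ \le \ \sum_j Y_j ,
	\qquad Y_j := m_j\psi(\Gamma_j/m_j) .
\]
Chernoff's bound for both tails of $\Gamma_j$ gives $\PP(Y_j>y) \le 2e^{-y}$, whence $\Ex e^{sY_j} \le 2/(1-s)$. Markov's inequality gives \eqref{eq:Dtail}, and the choice $s = 1-1/\ell$ gives the bound for $\kappa_{n,\alpha}$. By definition, $F$ violates \eqref{eq:div} with probability at most $\alpha/2$.
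\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:env}]
Since $\omega \le 8\delta\sqrt{y(1+\log y)}$ with $y = u/\delta \ge 1$, we have $C_0\omega \le u/2 + C\delta$. Therefore
\[
	|u(G)-u(F)| \le |G-F| \le \omega(G)+C_0\omega(F) \le \bigl(u(G)+u(F)\bigr)/2 + 2C\delta .
\]
As $u \ge \delta$, the ratio $u(G)/u(F)$ is bounded away from $0$ and $\infty$. Hence $\Delta(G) \le \Delta(F)+C$ and $\omega(G) \le C\omega(F)$. Together with $u\Delta \le 1$ this proves (i).

For (ii) choose $x_0<x_*$ in $J$ with $(f/S)(x_0)>b$. The slope of the secant of $-\log S$ over $[x_0,x_*]$ exceeds $b$. By (i), the same is true of $-\log(1-G)$ for large $n$, and convexity gives the first inequality. For the second, take $x' = x_n$ and use (i) with $\omega(1-\delta) = 8\delta$.

For (iii) it suffices to prove the bound $C\delta^\beta e^{-b_2x}$ to the right of the median. Choose $b \in (b_2,T_2)$ with $\gamma := b_2/b < 1-\beta$. Then $S(x)^\gamma \le Ce^{-b_2x}$ there. For $x \le x_n$ we have $\delta \le S$, so
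\[
	|G-F| \ \le \ C\delta^\beta S^{1-\beta}\sqrt{1+\log(1/S)} \ \le \ C\delta^\beta S^\gamma .
\]
For $x \ge x_n$, part (ii) gives $|G-F|(x) \le C\delta^\beta S(x_n)^\gamma e^{-b_2(x-x_n)} \le C\delta^\beta e^{-b_2x}$.
\end{proof}

Under Condition (H) we write $T := T_2$, $p := t/T = 1/a$ and
\[
	\Lambda_{n,G}(z) \ := \ \bigl( 1-G(x_n+z/T) \bigr)/\delta .
\]
Here $\sup J = \infty$, and the hazard function $\lambda_F := f/S$ increases to $T$. Hence $\Lambda_{n,F}(z) \to e^{-z}$ locally uniformly. The formula $\theta(G) = t\int e^{tx}(1-G(x))\,dx$ shows that
\begin{equation}
\label{eq:deficit}
	\frac{\theta(F)-\theta(G)}{\rho_n} \ = \ p\int e^{pz} \bigl( \Lambda_{n,F}-\Lambda_{n,G} \bigr)(z)\,dz .
\end{equation}
Note also that $p\int e^{pz}(e^{-z}-M(e^{-z}))\,dz = Q(M)$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
We use the change of measure from Stein's lemma. Suppose that $G_n \in \FFblc$ has a density $g_n>0$ on $J$ with
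\begin{equation}
\label{eq:KL}
	\int \log(f/g_n)\,dF \le (\gamma+o(1))\delta \ \text{ for some } \gamma \in [0,1) ,
	\qquad
	\int \log^2(f/g_n)\,dF = O(\delta) .
\end{equation}
For $\gamma<\gamma'<1$, honesty at $G_n$ and Chebyshev's inequality give
\[
	\PP_F(\theta(G_n) \notin I_n)
	\le \PP_F\Bigl( \sum_{i=1}^n \log\frac{f}{g_n}(X_i) > \gamma'\ell \Bigr) + e^{\gamma'\ell}\alpha_n
	\le O(1/\ell) + 2e^{-(1-\gamma')\ell} \to 0 .
\]
Also $\PP_F(\theta(F) \notin I_n) \to 0$. So it suffices to find such $G_n$ with $\theta(G_n)$ beyond each asserted endpoint which differs from $\theta(F)$.

\smallskip\noindent
\textbf{Condition (R).} Here $|\phi(x)| \le C\exp(b_1x^-+b_2x^+)$, so $\phi \in L^2(F)$. If $\sigma_+>0$, Theorem~\ref{thm:cone} provides a regular score $h$ with $\|h\|<1$ and $\int\phi h\,dF > (1-\eta)\sigma_+$. By Lemma~\ref{lem:score}, $G_n := G_{\eps_n}$ satisfies \eqref{eq:KL} with $\gamma = \|h\|^2$, and eventually $\theta(G_n) > \theta(F)+(1-\eta)\sigma_+\eps_n$. For the other endpoint consider $-\phi$.

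\smallskip\noindent
\textbf{Condition (H).} With $M_*$ from Lemma~\ref{lem:var} let
\[
	\Lambda_*(z) := M_*(e^{-z}) = \int_z^\infty \frac{e^{-y}}{1+\zeta e^{py}}\,dy ,
	\qquad \lambda_* := -\Lambda_*'/\Lambda_* .
\]
The logarithmic derivative of the integrand decreases from $-1$ to $-1-p$. Therefore $\lambda_*$ is non-decreasing with values in $(1,1+p)$ and limit $1$ at $-\infty$, and $(\log\lambda_*)' \le \lambda_*-1 \le p$. Using $\lambda_*(-\log s) = sM_*'(s)/M_*(s)$, one checks by differentiation that
\[
	\psi(M_*'(s)) \ = \ \psi(\lambda_*(-\log s)) + \frac{d}{ds}\bigl[ s\,\psi(M_*(s)/s) \bigr] .
\]
The bracket is non-negative. It vanishes as $s \to 0$, since $M_*(s)/s$ is then of exact order $s^p$. So Lemma~\ref{lem:var} implies $\int \psi(\lambda_*(z))e^{-z}dz \le 1$. For $R>0$ let $\lambda_R := \max\{1,\lambda_*/\lambda_*(-R)\}$. Then $1 \le \lambda_R<\lambda_*$, and thus
\[
	\gamma_R \ := \ \int \psi(\lambda_R(z))e^{-z}\,dz \ < \ 1 .
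\]

Let $y_n := x_n-R/T$. Define $G_n$ to agree with $F$ up to $y_n$ and to have the hazard function $\lambda_{G_n}(x) := \lambda_F(y_n)\lambda_R(T(x-x_n))$ for $x \ge y_n$. The hazard function of $G_n$ is continuous and non-decreasing on $J$. For large $n$,
\[
	(\log g_n)' \ = \ (\log\lambda_{G_n})' - \lambda_{G_n} \ \le \ t-\lambda_F(y_n) \ < \ 0
	\quad\text{on } (y_n,\infty) .
\]
So $g_n/G_n$ is non-increasing on $J$, $G_n \in \FFblc$, and $\theta(G_n)<\infty$. The function $\log(f/g_n)$ vanishes up to $y_n$, and beyond $y_n$ it equals $\int_{y_n}^x (\lambda_{G_n}-\lambda_F) - \log(\lambda_{G_n}/\lambda_F)(x)$. Its modulus is at most $C(1+x-y_n)$, so its second moment is $O(S(y_n)) = O(\delta)$. By Fubini's theorem and dominated convergence,
\[
	\int \log(f/g_n)\,dF \ = \ \int_{y_n}^\infty \psi(\lambda_{G_n}/\lambda_F)\,dF \ = \ (\gamma_R+o(1))\delta .
\]
Thus \eqref{eq:KL} holds. Furthermore, $\Lambda_{n,G_n}(z) \to \Lambda_R(z) := \exp\bigl( -z-\int_{-\infty}^z(\lambda_R-1) \bigr)$. The integrand in \eqref{eq:deficit} vanishes for $z \le -R$, and both hazard functions eventually exceed $(t+T)/2$ beyond $y_n$. So dominated convergence gives
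\[
	\frac{\theta(F)-\theta(G_n)}{\rho_n} \ \to \ p\int e^{pz}\bigl( e^{-z}-\Lambda_R(z) \bigr)dz .
\]
As $R \uparrow \infty$ we have $\lambda_R \uparrow \lambda_*$. Since $e^z\Lambda_*(z) \to 1$ as $z \to -\infty$, this entails $\Lambda_R \downarrow \Lambda_*$. Hence the last integral increases to $Q(M_*) = c(a)$, and any sufficiently large $R$ will do.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:lower} applies to $[\underline\theta_n,\overline\theta_n]$, so we only have to bound this interval from outside. By Lemma~\ref{lem:cover} with $s=1/2$, the event
\[
	E_n \ := \ \{ F \in \CC_n, \ D(F) \le \ell^{3/4} \}
\]
has probability tending to one. Take any sequence of data sets in $E_n$ and any $G_n \in \CC_n$. It suffices to show that every subsequence has a further subsequence along which $(\theta(G_n)-\theta(F))/\eps_n$ converges to a point of $[-\sigma_-,\sigma_+]$ in case (i), and $(\theta(F)-\theta(G_n))/\rho_n$ converges to a point of $[0,c(a)]$ in case (ii). Lemma~\ref{lem:env} applies with $C_0=1$, and Lemma~\ref{lem:cover} gives
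\begin{equation}
\label{eq:budget}
	D(G_n) \ \le \ (1+o(1))\,\ell .
\end{equation}

Since $\psi$ is convex and non-negative, merging adjacent cells or omitting summands cannot increase $D$. For a fixed dyadic rational $s>0$, the ranks $n+1-\lceil \ell s\rceil$ and, if $s<1$, $\lceil ns\rceil$ eventually occur in $D$. Merging all cells on one side of such a rank, we deduce from $D(F) = o(\ell)$ that
\begin{equation}
\label{eq:order}
	F(X_{(\lceil ns\rceil)}) = s+o(\eps_n) ,
	\qquad
	S(X_{(n+1-\lceil \ell s\rceil)}) = (s+o(1))\,\delta .
\end{equation}

\smallskip\noindent
\textbf{Proof of (i).} Let $H_n := (G_n-F)/\eps_n = (W_F-W_{G_n})/\eps_n$. Put $\chi(y) := \sqrt{y(1+\log(1/y))}$ for $0<y\le1$ and $\chi(y) := 1$ for $y>1$. This function is non-decreasing with $\chi(0+)=0$, and $\omega(s) \le 8\sqrt\delta\,\chi(s+\delta)$. For $G \in \CC_n$ and $x,x' \in \R$, apply \eqref{eq:band} twice with a point $z$ such that $|G(x)-G(z)| \le 1/d$. This gives
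\[
	|W_G(x)-W_G(x')| \ \le \ 16\sqrt\delta\,\chi\bigl( |G(x)-G(x')|+1/d+\delta \bigr) .
\]
Since $G_n \to F$ uniformly, $|H_n(x)-H_n(x')| \le C\chi(|F(x)-F(x')|+o(1))$ uniformly in $x,x'$. Also $H_n(\pm\infty) = 0$. By the Arzel\`a--Ascoli argument, $H_n \to \tilde H \circ F$ uniformly along a subsequence, where $\tilde H$ is continuous on $[0,1]$ and vanishes at $0$ and $1$.

Fix $q \in \mathbb{N}$, let $s_l := l2^{-q}$, and retain only the ranks $\lceil ns_l\rceil$, $0<l<2^q$. By \eqref{eq:order}, the $l$-th cell has $G_n$-probability $2^{-q}+\eps_n(\tilde H(s_l)-\tilde H(s_{l-1})+o(1))$. Now $1/n = o(\eps_n)$, $\psi(1+y) \sim y^2/2$ as $y \to 0$, and $n\eps_n^2/2 = \ell$. Hence \eqref{eq:budget} yields
\[
	\sum_{l=1}^{2^q} 2^q \bigl( \tilde H(s_l)-\tilde H(s_{l-1}) \bigr)^2 \ \le \ 1 .
\]
The dyadic difference quotients of $\tilde H$ thus form a martingale in the unit ball of $L^2[0,1]$. So $\tilde H$ is absolutely continuous with $\int_0^1 \tilde H'(s)^2 ds \le 1$; in other words, it lies in the limit set of Finkelstein (1971). The function $h := \tilde H' \circ F \in L^2_0(F)$ has $\|h\| \le 1$ and $H = \tilde H \circ F$, and $h \in \KK(F)$ by Theorem~\ref{thm:cone}.

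Lemma~\ref{lem:env}~(iii) with $\beta=1/2$ gives $|H_n(x)| \le C\exp(-b_1x^--b_2x^+)$. By dominated convergence,
\[
	\frac{\theta(G_n)-\theta(F)}{\eps_n} = -\int H_n\,d\phi
	\ \to \ -\int H\,d\phi = \int\phi h\,dF \ \in \ [-\sigma_-,\sigma_+] .
\]
Both equalities follow from Fubini's theorem, because the tails of the measures $dF$, $dG_n$ and $|h|\,dF$ are bounded by $C\exp(-b_1x^--b_2x^+)$. For the last measure this is a consequence of the Cauchy--Schwarz inequality.

Finally suppose that $\sigma_+ = \sigma_- = 0$. Then $\int_J vf\,d\phi = \int\phi h_v\,dF = 0$ for all $v$ which are admissible in the sense of the proof of Theorem~\ref{thm:cone}. For $z$ in a piece $P$, let $v_z$ vanish outside $P$, equal $1$ at $z$, and be affine on either side of $z$ within $P$, tending to $0$ at a finite endpoint and staying constant towards an infinite one. Either $v_z$ or $-v_z$ is admissible. Every continuous piecewise affine function with compact support in $P$ is a linear combination of such functions. Hence the measure $f\,d\phi$ on $J$ vanishes on all pieces. Now take any $v \in C^1(J)$ with compact support and make it affine across each piece, with the same convention at the ends of $J$. The result is admissible and agrees with $v$ on $N$, so $\int_J vf\,d\phi = 0$. Thus $\phi$ is constant on $J$.

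\smallskip\noindent
\textbf{Proof of (ii).} Write $\Lambda_n := \Lambda_{n,G_n}$ and fix $p' \in (p,1)$. Since $\lambda_F \le T$, we have $1 \le \Lambda_{n,F}(z) \le e^{|z|}$ for $z \le 0$. So parts (i) and (ii) of Lemma~\ref{lem:env} give
\begin{equation}
\label{eq:dom}
\begin{aligned}
	|\Lambda_n-\Lambda_{n,F}|(z) \ &\le \ Ce^{|z|/2}\sqrt{1+|z|} &&\text{for } z \le 0 , \\
	(\Lambda_n+\Lambda_{n,F})(z) \ &\le \ Ce^{-p'z} &&\text{for } z \ge 0 .
\end{aligned}
\end{equation}
By Helly's theorem, $\Lambda_n \to \Lambda$ pointwise along a subsequence. The limit is non-increasing and log-concave, and \eqref{eq:dom} shows that $e^z\Lambda(z) \to 1$ as $z \to -\infty$. A concave function with limit $0$ at $-\infty$ is non-positive, so $\Lambda(z) \le e^{-z}$. Thus $M(s) := \Lambda(-\log s)$, $M(0) := 0$, satisfies $0 \le M(s) \le s$, and $s-M(s) = O(\sqrt{s\log s}) = o(s^p)$ as $s\to\infty$. As $1/2<p<p'$, the bounds \eqref{eq:dom} permit dominated convergence in \eqref{eq:deficit}, whence
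\[
	\bigl( \theta(F)-\theta(G_n) \bigr)/\rho_n \ \to \ Q(M) \ \ge \ 0 .
\]

By \eqref{eq:order}, $X_{(n+1-\lceil\ell s\rceil)} = x_n+(o(1)-\log s)/T$ for dyadic $s>0$. Suppose that $\Lambda(z_0) = 0$ for some $z_0$, and take $s<e^{-z_0}$. The merged cell to the right of this order statistic has weight $\lceil\ell s\rceil$ and $G_n$-probability $o(\delta)$. Then $D(G_n)/\ell \to \infty$, contrary to \eqref{eq:budget}. So $\log\Lambda$ is finite and concave, $M$ is locally Lipschitz on $(0,\infty)$, and $\Lambda_n \to \Lambda$ locally uniformly.

Now retain the ranks $n+1-\lceil\ell s_l\rceil$ with $s_l = l2^{-q}$, $0 \le l \le 4^q$, and the cells between them. The $l$-th cell has weight $\ell(2^{-q}+o(1))$ and $G_n$-probability $\delta(M(s_l)-M(s_{l-1})+o(1))$. So \eqref{eq:budget} yields
\[
	\sum_{l=1}^{4^q} 2^{-q}\,\psi\bigl( 2^q(M(s_l)-M(s_{l-1})) \bigr) \ \le \ 1 .
\]
As $q\to\infty$ the difference quotients converge to $M'$ almost everywhere, and Fatou's lemma gives $\int_0^\infty\psi(M'(s))\,ds \le 1$. Lemma~\ref{lem:var}~(i) shows that $Q(M) \le c(a)$.
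\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:fixed}]
If $G \in \CC_{n,\alpha/n}$ and $\bar\phi_n-\theta(G) \le q_n(G)$, then $\hat\theta_n \le \theta(G)$. Under $G$ these two events fail with probabilities at most $\alpha/n$ and $\alpha-\alpha/n$. This proves honesty.

For the expansion consider data sets with $F \in \CC_{n,\alpha/n}$ and arbitrary $G_n \in \CC_{n,\alpha/n}$. By Lemma~\ref{lem:env}~(i), $G_n \to F$ weakly. Part (ii) of that lemma, with exponents larger than $2b_1$ and $2b_2$, shows that $\phi^2$ is uniformly integrable under the $G_n$ for large $n$. As $\phi$ has only countably many discontinuities, its variance under $G_n$ tends to $\sigma^2$. By Lindeberg's theorem, $\sqrt n(\bar\phi_n-\theta(G_n))$ converges in distribution under $G_n$ to $\mathcal N(0,\sigma^2)$, so $\sqrt n\,q_n(G_n) \to z_\alpha\sigma$. Since $(G_n)$ was arbitrary, the supremum in the definition of $\hat\theta_n$ has the same asymptotics on an event with probability at least $1-\alpha/n$.

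For the last claim let $\eta>0$. Theorem~\ref{thm:cone} provides a regular score $h$ with $\int\phi h\,dF<-c$ and $\|h\| \le c/\sigma_-+\eta$. Let $G_n := G_\eps$ with $\eps = n^{-1/2}$. By Lemma~\ref{lem:score}, eventually $\theta(G_n)<\theta(F)-cn^{-1/2}$, so the event in question has probability at most $\alpha$ under $G_n$. The same lemma shows that under $F$,
\[
	\sum_{i=1}^n \log(g_n/f)(X_i) \ = \ n^{-1/2}\sum_{i=1}^n h(X_i) - \|h\|^2/2 + o_p(1) .
\]
By the Neyman--Pearson lemma and Le Cam's third lemma, the upper limit of the probability of the event under $F$ is at most $\Phi(\|h\|-z_\alpha)$. Now let $\eta \to 0$.
\end{proof}

\end{document}
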